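# On Decentralized Multi-Agent Reinforcement Learning with an Unreliable Correlation Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** V-learning and its relatives avoid the curse of multiagents by returning a correlated policy, which the agents execute from a common random seed. In this paper, we ask how reliably that seed must be delivered. We let each of the $N$ agents miss it independently with probability $\delta$, and determine the accuracy to which a coarse correlated equilibrium can still be learned efficiently. For a fixed horizon and a fixed number of actions, the answer is $\Theta(\delta^2)$. A decentralized stage-based algorithm attains accuracy $O(\delta^2)$ with a number of episodes polylogarithmic in $N$. Accuracy $c\delta^2$, for a small constant $c$, requires exponentially many episodes, even for a centralized learner. When the number of actions is unrestricted, we show that the threshold is $\Theta(\delta)$ instead.

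## 1 Introduction

The joint action space in multi-agent reinforcement learning (MARL) is exponential in the number of agents, and so is the cost of learning a Nash equilibrium (NE) (Rubinstein, 2016). Coarse correlated equilibria (CCE) escape this curse. For example, the stage-based V-learning of Mao, Yang, Zhang and Başar (2022) finds an $\varepsilon$-CCE in $\widetilde O(H^5SA/\varepsilon^2)$ episodes, where $H$ is the horizon, $S$ the number of states, and $A$ the largest number of actions of an agent.

The escape relies on a correlation device. To execute the learned policy, all agents must look up the same past episode, which they select from a common seed. Mao et al. regard this as a mild requirement. Yet they motivate decentralized learning by systems with unreliable links, and in a large system of that kind some agents will miss any given broadcast.

Suppose that each agent misses the seed with probability $\delta$. A union bound preserves the existing guarantees only for $\delta\lesssim\varepsilon/(NH^2)$, when typically nobody misses it. At $\delta=1$, the problem is that of learning an NE. In this paper, we locate the point in between at which the curse returns.

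**Contributions.** 1) For general-sum Markov games (Section 3), we give a decentralized algorithm that learns a CCE executable with the unreliable device. It has accuracy $H^2\min\{\delta,2A\delta^2\}+\varepsilon$ after $\widetilde O(H^6S^2A/\varepsilon^2)$ episodes. A miss probability of order $\sqrt{\varepsilon/A}/H$ is therefore tolerable for any number of agents. 2) For two actions (Section 4.1), we prove that accuracy $c\delta^2$ requires $\exp(\Omega(\delta N/\log(2/\delta)))$ episodes. 3) For many actions (Section 4.2), we prove that accuracy $\delta/100$ requires superpolynomially many episodes. Hence both powers of $\delta$ in the upper bound are optimal.

**Related Work.** V-learning and its certified output policy are due to Bai, Jin and Yu (2020). They were extended to general-sum games by Jin et al. (2021), Song, Mei and Bai (2022), and Mao and Başar (2023). Daskalakis, Golowich and Zhang (2023) learn Markov CCE, and Wang et al. (2023) and Cui, Zhang and Du (2023) improve the cost to $\widetilde O(H^6S^2A/\varepsilon^2)$. All of these works assume a perfect seed. We match the last bound without one.

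Cigler and Faltings (2013) simulate a noisy coordination signal in an allocation game. Brice, Henzinger and Thejaswini (2026) study randomness shared among subsets of players, and Canonne et al. (2017) study imperfectly shared randomness in communication complexity. Foster, Golowich and Kakade (2023) and Yorulmaz, Aydın and Başar (2026) prove hardness for CCE that mix few product policies. Their bounds do not apply here, since our seed has unlimited length. The closest lower bound is the $2^{\Omega(N)}$ bound of Rubinstein (2016) for approximate NE, which is the case $\delta=1$ of our Theorem 2. We know of no earlier bound for $\delta<1$.

Several of our tools are borrowed. The outer loop in Section 3.2 follows the policy replay of Wang et al. and Cui et al. The bandit subroutine builds on implicit exploration (Neu, 2015) and fixed share (Herbster and Warmuth, 1998), and its use of past gains to cover future risk recalls Even-Dar et al. (2008). Section 4.1 uses a variant of the Brouwer maps of Hirsch, Papadimitriou and Vavasis (1989) and Rubinstein (2016), with a gadget inspired by the purification gate of Deligkas et al. (2022). The dyadic rule in Section 4.2 was suggested by the interior point problem in privacy (Bun et al., 2015).

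## 2 Preliminaries

We consider an episodic Markov game with $N$ agents, horizon $H$, $S$ states and initial state $s_1$. Agent $i$ has an action set $\mathcal A_i$ of size $A_i\le A$ and rewards $r_{h,i}(s,\mathbf a)\in[0,1]$. The transition kernel is $P_h(\cdot\mid s,\mathbf a)$. In the decentralized setting, an agent sees the states and its own actions and rewards.

**Lossy device.** At each step, the device draws a fresh seed $z$ uniformly from $(0,1]$. Each agent misses it with probability $\delta$, independently of everything else.

**Definition 1** (Lossy policy). A *$\delta$-lossy policy* specifies, for each $(h,s,i)$, a seeded rule $\sigma_{h,i}(\cdot\mid s,z)\in\Delta(\mathcal A_i)$ and a *fallback* $\phi_{h,i}(\cdot\mid s)\in\Delta(\mathcal A_i)$. Agent $i$ samples privately from the former if it receives $z$, and from the latter otherwise.

**Coarse correlated equilibrium.** Let $V^\pi_{h,i}$ be the value function of agent $i$. Let $V^{\star,\pi_{-i}}_{h,i}$ be its best value against the other agents' part of $\pi$. As in the works above, a deviation does not use the seed. Seeds are fresh, so the deviating agent faces an MDP.

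**Definition 2** (CCE). A policy $\pi$ is an $\varepsilon$-CCE if $V^{\star,\pi_{-i}}_{1,i}(s_1)-V^\pi_{1,i}(s_1)\le\varepsilon$ for all $i$.

A Markov NE ignores the seed, so an exact $\delta$-lossy CCE always exists. The question is whether one can be found.

## 3 Stage-Based V-Learning with a Lossy Device

Throughout this section, $0<\delta\le1/2$ and
$$\omega=\min\{\delta,\,2A\delta^2\}.$$

### 3.1 Learning a Fallback

In stage-based V-learning, the seed selects a round $t$ of a stage, and each agent replays the distribution $\mu_t$ that it used in that round. Suppose that some action $a^\circ$ has $\mu_t(a^\circ)\ge\delta$ in every round. Then a lossy device reproduces the replay exactly. The agent plays $a^\circ$ after a miss, and otherwise samples from $(\mu_t-\delta\mathbf 1_{a^\circ})/(1-\delta)$.

Fixing $a^\circ$ in advance can cost regret $\delta T$ in $T$ rounds. We instead reserve mass $\delta$ on every action, and release an action once it has fallen $\delta T$ behind. Up to that time, its reserve has cost only about $\delta^2T$. If the released action later becomes the best one, the fallback may cost a further $\delta T$, but the agent already holds a lead of that size.

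**Algorithm 1: Exp3 with Reserves (agent $i$, one stage of length $T$)**

Let $q_1$ be uniform, $\eta=\sqrt{\iota/(AT)}$ and $D_0\equiv0$. Let $F_1=\mathcal A_i$ if $2A\delta\le1$, and let $F_1$ be a single action otherwise. For $t=1,\dots,T$:

1. Play $a_t\sim\mu_t=(1-\delta|F_t|)q_t+\delta\mathbf 1_{F_t}$, and observe a loss $Y_t\in[0,1]$.
2. Set $\hat\ell_t(a)=\frac{Y_t\mathbb I\{a_t=a\}}{\mu_t(a)+\eta}$ and $D_t(a)=D_{t-1}(a)+\hat\ell_t(a)-\langle q_t,\hat\ell_t\rangle$.
3. Set $q_{t+1}(a)=\frac{T}{T+1}\cdot\frac{q_t(a)e^{-\eta\hat\ell_t(a)}}{Z_t}+\frac1{(T+1)A_i}$, where $Z_t=\sum_bq_t(b)e^{-\eta\hat\ell_t(b)}$.
4. Obtain $F_{t+1}$ from $F_t$ by releasing actions $b$ with $D_t(b)\ge\delta T$ one at a time. Stop when there is no such action or only one action remains.

Return any $a^\circ\in F_T$ as the fallback.

Let $\ell_t(a)$ be the mean of $Y_t$ given the past and $a_t=a$. It may depend arbitrarily on the past.

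**Lemma 1.** *Let $\iota\ge1+\log((T+1)A)$. Algorithm 1 has $\mu_t(a^\circ)\ge\delta$ for all $t\le T$. With probability at least $1-Ae^{-\iota}$,*
$$\sum_{t=1}^TY_t\le\min_a\sum_{t=1}^T\ell_t(a)+\omega T+8\sqrt{AT\iota}.$$

The proof is in Appendix B.

### 3.2 Learning CCE

A certified policy carries an episode index from step to step, and an agent who loses that index no longer knows which stage is being replayed. We therefore learn a Markov policy that uses a single stage at each $(h,s)$. Let $\beta(n)=\min\{1,8\sqrt{A\iota/n}\}$ and $\beta(0)=1$.

**Algorithm 2: Stage-Based V-Learning with a Lossy Device (agent $i$)**

Start with the uniform policy $\pi$ and $n_h(s)=0$. For $k=1,\dots,K$, play one *main episode* with $\pi^k=\pi$. Count the visits to each $(h,s)$ in main episodes. If $k<K$ and some count has just reached a power of two, begin a new *epoch*. To do so, set $\overline V_{H+1,i}=0$ and recompute $\pi$ for $h=H,\dots,1$ as follows.

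1. For $j=1,\dots,k$, play an episode that follows $\pi^j$ before step $h$. At step $h$, play the next round of Algorithm 1 at the state $s_h$, with loss $1-(r_{h,i}+\overline V_{h+1,i}(s_{h+1}))/H$. These visits to a state are split into stages of lengths $1,2,4,\dots$, and each stage runs a fresh copy of Algorithm 1.
2. For each $s$, let $n=n_h(s)$ be the length of the last completed stage, and let $\overline Y$ be its average loss. Set
$$\overline V_{h,i}(s)=\min\{H-h+1,\ H(1-\overline Y+\omega+\beta(n))\}.$$
Use the fallback $a^\circ$ of that stage and the seeded rule $(\mu_{\lceil nz\rceil}-\delta\mathbf 1_{a^\circ})/(1-\delta)$.
3. If $s$ was not visited, set $n_h(s)=0$ and $\overline V_{h,i}(s)=H-h+1$, and play uniformly there.

Let epoch $e$ contain $K_e$ main episodes, and let $B_e$ be the sum of $\beta(n_h(s_h))$ over all their steps. Output the policy of the first epoch that minimizes $(B_e+H\iota)/K_e$.

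The epochs, the stages and the choice of output depend only on the observed states, so the agents agree on them without communicating. The algorithm uses the device during learning, but only in its lossy form.

**Theorem 1** (Sample complexity of learning lossy CCE). *Let $\varepsilon,p\in(0,1]$ and $\iota=\log(6NSAHK^2/p)$. Run Algorithm 2 with a suitable $K=O(H^4SA\iota^2/\varepsilon^2)$. It uses $O(H^6S^2A\iota^3/\varepsilon^2)$ episodes in total. With probability at least $1-p$, its output is a $\delta$-lossy $(H^2\omega+\varepsilon)$-CCE.*

The proof is in Appendix C.

## 4 Sample Complexity Lower Bounds

Our lower bounds use $H=S=1$ and deterministic rewards. The learner may be centralized and randomized. In each episode, it chooses the joint action and sees every agent's reward. Only its output must be a $\delta$-lossy policy. Below, $c,C>0$ are absolute constants.

### 4.1 Two Actions

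**Theorem 2.** *Let $\delta\in(0,1]$ and $N\ge C\delta^{-1}\log(2/\delta)$. Suppose that a learner finds a $\delta$-lossy $c\delta^2$-CCE with probability greater than $1/2$ in every game with $N$ agents and two actions each. Then, in the worst case, it uses at least $\exp(c\delta N/\log(2/\delta))$ episodes.*

The agents who miss the seed reveal their fallbacks to the game. A large group therefore cannot be nearly unanimous for action 0 under some seeds and for action 1 under others. So near-unanimity reports a bit that does not depend on the seed. We use incentives of size $\delta$ to control minorities of size $\delta$, which accounts for the square. From such bits we assemble an approximate Brouwer fixed point. The proof is in Appendix D.

### 4.2 Many Actions

When $A\gg1/\delta$, there is no room to reserve mass on every action. The next result shows that, with enough actions, the quadratic gain is lost for every algorithm.

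**Theorem 3.** *Let $\delta\in(0,1]$ and $N\ge C\delta^{-5}$. Suppose that a learner finds a $\delta$-lossy $(\delta/100)$-CCE with probability greater than $1/2$ in every game with $N$ agents and $N$ actions each. Then, in the worst case, it uses at least $\exp(c(\delta^4N)^{1/5})$ episodes.*

Here the agents race along a hidden path, and a fraction of order $\delta$ always loses. The agents who miss the seed stand in predictable places, so a fixed deviation can stay ahead of them. The proof is in Appendix E.

Padding with zero-reward steps extends both theorems to any horizon. Together with Theorem 1, this gives the thresholds.

**Corollary 1.** *Fix $H$ and $\delta\le1/2$. Let $\varepsilon^\star$ be the infimum of the accuracies at which a $\delta$-lossy CCE can be learned in $\mathrm{poly}(N,S,A)$ episodes. For games with at most a fixed number $A\ge2$ of actions,*
$$c\delta^2\le\varepsilon^\star\le2AH^2\delta^2.$$
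*For games with arbitrary action sets,*
$$\delta/100\le\varepsilon^\star\le H^2\delta.$$

Theorems 2 and 3 also apply to correlated equilibria, which are CCE when $H=1$.

## 5 Concluding Remarks

In this paper, we have determined how unreliable a correlation device can be before the curse of multiagents returns. For a fixed horizon, accuracy $\varepsilon$ permits a miss probability of order $\sqrt\varepsilon$ with boundedly many actions, and of order $\varepsilon$ in general. Our lower bounds do not settle the factor $H^2$ or the dependence on $A$ between the two regimes. The threshold for correlated equilibria with three or more actions also remains open.

## A Technical Lemmas

**Lemma 2.** *Let $X_1,\dots,X_k\in[0,1]$ be adapted, and let $\Sigma$ be the sum of their conditional means. Each of the events $\sum_jX_j\ge2\Sigma+u$ and $\sum_jX_j\le\Sigma/2-u$ has probability at most $e^{-u}$.*

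*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $e^{\sum X_j-2\Sigma}$ and $e^{\Sigma/2-\sum X_j}$ have mean at most one. Apply Markov's inequality. ∎

Both lower bounds end with the following standard hidden-path argument. Let $c_0,\dots,c_L$ be independent random *codewords*. Some sequences are called *separated*, and each separated sequence defines a game. A fixed relation specifies when a joint action or a policy *touches* a codeword.

**Lemma 3.** *Suppose that the sequence is separated with probability at least $1/2$. Suppose that any fixed joint action or policy touches a random codeword with probability at most $\xi\le1/(4L^2)$. Suppose also that, for separated sequences:*

*(i) if $q\le L-2$ and $\mathbf a$ touches no $c_v$ with $v>q$, then the rewards at $\mathbf a$ equal a fixed function $g_q(\mathbf a,c_0,\dots,c_{q+2})$;*

*(ii) every $\delta$-lossy $\varepsilon$-CCE touches $c_L$.*

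*Then any learner that uses $T<L/2$ episodes succeeds with probability at most $1/2$ in one of these games.*

*Proof.* Extend each $g_q$ arbitrarily to all arguments, and fix the learner's random bits. Simulate the learner, answering its $k$-th joint action with $g_{2k-2}$. That action depends only on $c_0,\dots,c_{2k-2}$, so it touches a later codeword with probability at most $L\xi$. The output depends only on $c_0,\dots,c_{2T}$, so it touches $c_L$ with probability at most $\xi$.

If none of these events occurs and the sequence is separated, then the simulation is the true run by (i), and it fails by (ii). Thus $\mathbb P(\text{separated and successful})\le(TL+1)\xi\le1/4$. Condition on separation. ∎

## B Proofs for Section 3.1

*Proof of Lemma 1.* The sets $F_t$ decrease, so $\mu_t(a^\circ)\ge\delta$ for all $t\le T$. Put $R=\sqrt{AT\iota}=\iota/\eta$. The bound is trivial for $T<A\iota$, so assume $T\ge A\iota$. Then $A\le R\le T$.

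**Concentration.** Let $x=\eta Y_t\mathbb I\{a_t=a\}/\mu_t(a)$. Then $\eta\hat\ell_t(a)\le x/(1+x)\le\log(1+x)$, so the conditional mean of $e^{\eta\hat\ell_t(a)}$ is at most $e^{\eta\ell_t(a)}$. By Markov's inequality, with probability at least $1-Ae^{-\iota}$,
$$\sum_t\hat\ell_t(a)\le\sum_t\ell_t(a)+R\quad\text{for all }a.\tag{1}$$
Assume (1). Then $D_T(a)\le T+R$ and $\eta\sum_t\|\hat\ell_t\|_1\le2\eta AT=2R$.

**A lead is retained.** Since $\delta|F_t|\le1/2$, we have $\mu_t\ge q_t/2$, and so $q_t(b)\hat\ell_t(b)\le2$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\log Z_t\le-\eta\langle q_t,\hat\ell_t\rangle+\eta^2\|\hat\ell_t\|_1$. Therefore
$$\log\frac{q_{t+1}(a)}{q_t(a)}\ge-\frac1T-\eta\big(D_t(a)-D_{t-1}(a)\big)-\eta^2\|\hat\ell_t\|_1.$$
Sum over $t>\tau$ and use $q_{\tau+1}(a)\ge1/((T+1)A)$. This gives
$$D_T(a)\ge D_\tau(a)-3R\quad\text{for all }a\text{ and }0\le\tau\le T.\tag{2}$$

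**The cost of the reserves.** For $b\in F_1$, let $\tau_b\le T$ be the last round with $b\in F_t$. By the definition of $\mu_t$,
$$\sum_t\big(\langle\mu_t,\hat\ell_t\rangle-\hat\ell_t(a)\big)=\big[\delta D_T(a^\circ)-D_T(a)\big]+\sum_{b\in F_1\setminus\{a^\circ\}}\delta D_{\tau_b}(b).\tag{3}$$
If $2A\delta>1$, the last sum is empty. By (2), the bracket is at most $\delta T+4R=\omega T+4R$.

Now let $2A\delta\le1$. Whenever $b\in F_t$ and $|F_t|\ge2$, the release rule gives $D_{t-1}(b)<\delta T$. Also $\hat\ell_t(b)\le1/\delta$. Hence
$$\delta D_t(b)\le\delta^2T+1.\tag{4}$$
This bounds each of the at most $A-1$ terms of the last sum in (3). For the bracket there are three cases.

- If $a=a^\circ$, it equals $-(1-\delta)D_T(a)$, which is at most $3R$ by (2).
- If $a\in F_T\setminus\{a^\circ\}$, then (4) applies to $a^\circ$ at $t=T$. The bracket is at most $\delta^2T+1+3R$.
- If $a\notin F_T$, then $D_{\tau_a}(a)\ge\delta T$. By (2), the bracket is at most $\delta(T+R)-\delta T+3R\le4R$.

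So (3) is at most $A\delta^2T+A+4R$. In both regimes, it is at most $\omega T+5R$. Finally, $Y_t=\langle\mu_t,\hat\ell_t\rangle+\eta\|\hat\ell_t\|_1$. The last term adds at most $2R$ in total, and (1) adds $R$. ∎

## C Proofs for Section 3.2

*Proof of Theorem 1.* Let $W^k_h(s)=\sum_{j\le k}\mathbb P^{\pi^j}(s_h=s)$. Let $b_k\in[0,H]$ be the sum of $\beta(n_h(s_h))$ along main episode $k$. Consider three events.

- **(E1)** For every agent and every completed stage, of length $n$, the bound of Lemma 1 holds, and $\frac1n\sum_t(\langle\mu_t,\ell_t\rangle-Y_t)\le\sqrt{\iota/n}$.
- **(E2)** For all $k,h,s$, the first $k$ main episodes visit $(h,s)$ at most $2W^k_h(s)+\iota$ times. If a recomputation follows episode $k$, its replays for step $h$ visit $(h,s)$ at least $W^k_h(s)/2-\iota$ times.
- **(E3)** On every interval of main episodes, $\sum_kb_k\ge\frac12\sum_k\mathbb E[b_k\mid\text{past}]-H\iota$.

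For (E1), condition on the states that the replays reach at step $h$, which do not depend on the play at that step. Then apply Lemma 1 and the Azuma–Hoeffding inequality. Events (E2) and (E3) follow from Lemma 2. The total failure probability is at most $5NSAHK^2e^{-\iota}\le p$. Assume that all three hold.

**The gap of an epoch.** Fix an epoch with policy $\pi$, and an agent $i$. Write $Q=r_{h,i}+P_h\overline V_{h+1,i}$. If $n=n_h(s)>0$, the joint action at $(h,s)$ has law exactly $\frac1n\sum_t\prod_j\mu_{t,j}$, misses included. So (E1) gives
$$\max_a\mathbb E_{\pi_{-i}}Q(s,a,\mathbf a_{-i})\le H(1-\overline Y+\omega+\beta(n)),\qquad\mathbb E_\pi Q(s,\mathbf a)\ge H(1-\overline Y-\beta(n)).$$
Both inequalities are trivial when $\beta(n)=1$. By backward induction, the first gives $\overline V_{h,i}\ge V^{\star,\pi_{-i}}_{h,i}$. The second gives
$$\overline V_{h,i}(s)\le\mathbb E_\pi Q(s,\mathbf a)+H\big(\omega+2\beta(n_h(s))\big).$$
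Both conclusions also hold where $n_h(s)=0$, with $\overline V_{h,i}(s)=H-h+1$. Unrolling the last inequality shows that the CCE gap of $\pi$ is at most
$$H^2\omega+2H\,\mathbb E_\pi\sum_h\beta(n_h(s_h)).$$
By (E3), this expectation is at most $2(B_e+H\iota)/K_e$. If there are $E$ epochs, the gap of the output is therefore at most
$$H^2\omega+\frac{4H}{K}\Big(\sum_eB_e+H\iota E\Big).\tag{5}$$

**Summing the bonuses.** We have $E\le1+SH(1+\log_2K)\le2SH\iota$. Consider the $m$-th main visit to $(h,s)$, where $m\ge20\iota$. The count was at least $m/2$ when the current epoch began. By (E2), the replays then visited $(h,s)$ at least $m/8-5\iota/4\ge m/16$ times. The last completed stage contains at least a quarter of those visits. Hence $\beta(n_h(s))\le64\sqrt{A\iota/m}$.

This last bound is trivial for $m<20\iota$. By the Cauchy–Schwarz inequality, $\sum_eB_e\le128H\sqrt{SAK\iota}$. So (5) is at most
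$$H^2\omega+512H^2\sqrt{SA\iota/K}+8SH^3\iota^2/K\le H^2\omega+\varepsilon$$
for the stated $K$. The total number of episodes is at most $K+EHK$. ∎

## D Proofs for Section 4.1

### D.1 A Brouwer map

On $[-1,1]^n$, use $\langle x,y\rangle=\frac1n\sum_jx_jy_j$ and the associated norm $\|\cdot\|$. Let $\theta=1/40$ and $L=\lfloor e^{n/10^4}\rfloor$. Draw $c_0,\dots,c_L$ uniformly from $\{\pm1\}^n$. Call the sequence separated if $|\langle c_u,c_v\rangle|\le\theta$ for all $u\ne v$. A point $x$ touches $c_v$ if $\langle x,c_v\rangle>1/4$.

By Hoeffding's inequality, separation fails with probability at most $2L^2e^{-n/3200}$, and we may take $\xi=e^{-n/32}$. For large $n$, these meet the requirements of Lemma 3.

Fix a separated sequence. Let $\Gamma(t)$ be the piecewise linear path with $\Gamma(v)=c_v$, held constant for $t\le0$ and for $t\ge L$. Let $d(x)$ be the distance from $x$ to the path, and let $w_v(x)=(\langle x,c_v\rangle-1/4)_+$. If $x$ is within $4\theta$ of the segment $[c_k,c_{k+1}]$, then
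$$\langle x,c_k+c_{k+1}\rangle\ge1-9\theta\ge\tfrac34,\qquad\langle x,c_v\rangle\le5\theta\le\tfrac14\quad(v\ne k,k+1).\tag{6}$$
So on this neighborhood $w_k+w_{k+1}\ge1/4$, and all other weights vanish. There, the position $t(x)=\sum_vvw_v/\sum_vw_v$ lies in $[k,k+1]$ and is $4$-Lipschitz.

Let $\chi$ equal $2$ on $[0,\theta]$ and $-2$ on $[2\theta,\infty)$. Let $\psi$ equal $1$ on $[0,2\theta]$ and $0$ on $[3\theta,\infty)$. Interpolate both linearly. Define $f:[-1,1]^n\to[-1,1]^n$ by
$$f(x)=\psi(d(x))\,\Gamma\big(t(x)+\chi(d(x))\big)+\big(1-\psi(d(x))\big)c_0,$$
read as $c_0$ when $d(x)\ge3\theta$.

**Lemma 4.**

*(a) $\|f(x)-f(y)\|_\infty\le408\|x-y\|$.*

*(b) If $\|f(x)-x\|<\theta$, then $x$ touches $c_L$.*

*(c) If $q\le L-2$ and $x$ touches no $c_v$ with $v>q$, then $f(x)$ is unchanged when the path is truncated at $c_{q+2}$.*

*Proof.* (a) The path $\Gamma$ is $2$-Lipschitz into $\ell_\infty$, and $d$ is $1$-Lipschitz. On $\{d<4\theta\}$, the local Lipschitz constant of $f$ is thus at most $2/\theta+2(4+4/\theta)=408$. On $\{d>3\theta\}$, $f$ is constant. These open sets cover the cube, which is convex.

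(b) If $f(x)$ lies on the path, then $d(x)<\theta$. Otherwise $2\theta<d(x)<3\theta$. In either case, let $[c_k,c_{k+1}]$ be a nearest segment. By (6), $\langle f(x),c_k+c_{k+1}\rangle\ge3/4-2\theta>2\theta$. So $f(x)$ is not a convex combination of codewords other than $c_k$ and $c_{k+1}$.

Suppose that $2\theta<d(x)<3\theta$. If $k\ge1$, then $t(x)-2\le k-1$, so $f(x)$ is a convex combination of $c_0,\dots,c_{k-1}$. If $k=0$, then $f(x)=c_0$ lies on the path. Both are impossible.

Hence $d(x)<\theta$ and $f(x)=\Gamma(t(x)+2)$. This is a convex combination of $c_{k+2},\dots,c_L$ unless $k=L-1$. Therefore $f(x)=c_L$ and $\langle x,c_L\rangle>1-\theta$.

(c) If $d(x)\ge4\theta$, both maps return $c_0$. Otherwise, by (6), a nearest segment has a touched endpoint, so it survives the truncation. Also $t(x)\le q$, so $\Gamma$ is evaluated at a parameter at most $q+2$. ∎

### D.2 Cells and registers

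Fix the constants $\zeta=10^{-5}$, $M=2/\zeta$ and $\tau=\zeta^2/10$, and set
$$\gamma=\frac{\tau\delta}8,\qquad\varepsilon=\frac{\tau\gamma\delta}{16}=\frac{\tau^2\delta^2}{128},\qquad\nu=\frac{\varepsilon\zeta^2}{2M},\qquad m=\Big\lceil\frac{16}\delta\log\frac1\nu\Big\rceil.$$

A *cell* consists of $m$ agents with actions $\{0,1\}$. Its *input* is an event $B$ determined by the actions of agents outside the cell. A member earns $1$ for playing 1 when $B$ holds, $\gamma$ for playing 0 when $B$ fails, and $0$ otherwise. Define two events:

- $\mathsf{One}$: at most $\delta m/4$ members play 0.
- $\mathsf{Zero}$: at most $\delta m/4$ members play 1.

All probabilities below are under a fixed $\delta$-lossy $\varepsilon$-CCE.

**Lemma 5.**

*(a) $\min\{\mathbb P(\mathsf{One}),\mathbb P(\mathsf{Zero})\}\le\nu$.*

*(b) $\mathbb P(\mathsf{One})\ge\mathbb P(B)-\tau$.*

*(c) If $\mathbb P(B)\le\varepsilon$, then $\mathbb P(\mathsf{Zero})\ge1-\tau$.*

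*Proof.* (a) One of the two actions has average fallback probability at least $1/2$ in the cell. The number of members who miss the seed and play it is a sum of independent indicators with mean at least $\delta m/2$. By the Chernoff bound, it is at most $\delta m/4$ with probability at most $e^{-\delta m/16}\le\nu$.

(b) The deviation to action 1 gives $\mathbb P(B,a_i=0)\le\gamma+\varepsilon\le2\gamma$ for each member $i$. By Markov's inequality, $\mathbb P(B\setminus\mathsf{One})\le8\gamma/\delta=\tau$.

(c) The deviation to action 0 gives $\gamma\,\mathbb P(B^c,a_i=1)\le\mathbb P(B)+\varepsilon\le2\varepsilon$. By Markov's inequality, $\mathbb P(B^c\setminus\mathsf{Zero})\le8\varepsilon/(\gamma\delta)=\tau/2$. Also $\mathbb P(B)\le\tau/2$. ∎

A *register* with input $B$ consists of cells $C_0,\dots,C_M$ and $C'_1,\dots,C'_M$. Their events are labeled in the same way. The input of $C_0$ is $B$. For $k\ge1$, the input of $C_k$ is $\mathsf{One}_{k-1}$, and the input of $C'_k$ is $\mathsf{Zero}_k$.

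The *level* of the register is the largest $J\in\{0,\dots,M\}$ such that $\mathbb P(\mathsf{One}_k)>\nu$ for all $1\le k\le J$. It is a function of the policy alone. The game estimates it from the realized joint action by
$$\mathrm{lo}=\max\{k\ge1:\mathsf{Zero}'_k\text{ holds}\},\qquad\mathrm{hi}=\min\{k\ge1:\mathsf{Zero}_k\text{ holds}\},$$
with default values $0$ and $M+1$. The register is *legible* if $\mathrm{hi}\le\mathrm{lo}+2$.

**Lemma 6.** *The register is legible with probability at least $1-2\tau$. The event that it is legible and $|\mathrm{lo}-J|>1$ has probability at most $M\nu$. If $\mathbb P(B)\le\varepsilon$, then $J=0$. If $\mathbb P(B)\ge1/2$, then $J=M$.*

*Proof.* We use the three parts of Lemma 5. For $1\le k\le J$, parts (a) and (c) give
$$\mathbb P(\mathsf{Zero}_k)\le\nu,\qquad\mathbb P(\mathsf{Zero}'_k)\ge1-\tau.$$
If $J<M$, then $\mathbb P(\mathsf{One}_{J+1})\le\nu$. For $J+2\le k\le M$, induction with (c) and (a) gives $\mathbb P(\mathsf{Zero}_k)\ge1-\tau$ and $\mathbb P(\mathsf{One}_k)\le\nu$. For these $k$, parts (b) and (a) then give $\mathbb P(\mathsf{Zero}'_k)\le\nu$.

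Consequently, $\mathrm{lo}\ge J$ and $\mathrm{hi}\le J+2$ each hold with probability at least $1-\tau$. Moreover, $\mathrm{lo}\le J+1\le\mathrm{hi}$ except with probability $M\nu$. These facts give the first two claims.

If $\mathbb P(B)\le\varepsilon$, two applications of (c) and (a) give $\mathbb P(\mathsf{One}_1)\le\nu$. If $\mathbb P(B)\ge1/2$, part (b) gives $\mathbb P(\mathsf{One}_k)\ge1/2-(M+1)\tau>\nu$ for all $k$. ∎

### D.3 Proof of Theorem 2

Form $n=\lfloor N/((2M+1)m)\rfloor=\Omega(\delta N/\log(2/\delta))$ registers, and give any remaining agents zero reward. Define $x,\hat x\in[-1,1]^n$ by
$$x_j=2J_j/M-1,\qquad\hat x_j=2\,\mathrm{lo}_j/M-1.$$
Let $G_j$ be the event that register $j$ is legible and at most $\zeta^2n$ registers are illegible. The input of register $j$ is
$$B_j=G_j\cap\{f_j(\hat x)\ge\hat x_j\}.$$
This event does not depend on the actions in any cell $C_0$, so it is a valid input.

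Fix a $\delta$-lossy $\varepsilon$-CCE. Let $U_j$ be the event that register $j$ is legible and $|\hat x_j-x_j|>\zeta$. Let $U$ be the event that more than $\zeta^2n$ of the $U_j$ occur. Lemma 6 and Markov's inequality give
$$\mathbb P(U\cup U_j)\le2M\nu/\zeta^2=\varepsilon,\qquad\mathbb P(G_j)\ge1-2\tau-2\tau/\zeta^2\ge3/4.$$

On $G_j\setminus(U\cup U_j)$, we have $|\hat x_j-x_j|\le\zeta$, and at most $2\zeta^2n$ coordinates have error above $\zeta$. Hence $\|\hat x-x\|^2\le\zeta^2+4\cdot2\zeta^2=9\zeta^2$. By Lemma 4(a), on this event,
$$\big|(f_j(\hat x)-\hat x_j)-(f_j(x)-x_j)\big|\le1225\zeta<\theta.$$

If $f_j(x)-x_j\le-\theta$, then $B_j\subseteq U\cup U_j$. Lemma 6 gives $x_j=-1$, which contradicts $f_j(x)\ge-1$. If $f_j(x)-x_j\ge\theta$, then $\mathbb P(B_j)\ge3/4-\varepsilon\ge1/2$. Lemma 6 gives $x_j=1$, which contradicts $f_j(x)\le1$. Thus $\|f(x)-x\|<\theta$, and $x$ touches $c_L$ by Lemma 4(b).

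Say that a policy touches a codeword if its point $x$ does, and that a joint action touches it if its point $\hat x$ does. Neither map depends on the codewords. We have just proved condition (ii) of Lemma 3. The rewards are determined by $\mathbf a$ and $f(\hat x)$, so Lemma 4(c) gives condition (i). The learner therefore needs at least $L/2=e^{\Omega(n)}$ episodes. ∎

## E Proofs for Section 4.2

*Proof of Theorem 3.* Set
$$\ell=\lfloor(\delta^4N)^{1/5}/22\rfloor,\qquad L=2^\ell,\qquad M=\lceil65\ell^2/\delta\rceil,\qquad w=\frac{\delta N}{8M}.$$
Since $M\le66\ell^2/\delta$ and $N\ge C\delta^{-5}$ with $C$ large,
$$N\ge1000\,\ell M^2/\delta^2,\qquad w\ge w^2/N\ge15\ell,\qquad\ell\ge\log(64/\delta).\tag{7}$$

Draw $c_0,\dots,c_L$ uniformly from $[N]^N$. Call the sequence separated if any two codewords agree in at most $3\ell$ coordinates. At a joint action $\mathbf a$, the *supporters* of the index $v$ are $G_v=\{i:a_i=c_v(i)\}$. The joint action touches $c_v$ if $|G_v|\ge w$, and we then call $v$ *visible*. A policy with fallbacks $\phi_i$ touches $c_v$ if $\rho_v\ge w$, where
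$$\rho_v=\sum_i\phi_i(c_v(i)).$$

For a random codeword, $|G_v|$ and $\rho_v$ are sums of independent $[0,1]$ variables with total mean one. By Lemma 2, we may take $\xi=e^{2-w}$, and separation fails with probability at most $L^2e^{2-3\ell}$. By (7), these meet the requirements of Lemma 3.

**The game.** Consider the dyadic intervals of $\{0,\dots,L-1\}$. The *candidates* at $\mathbf a$ are the index $0$ and all indices $\max I+1$, where $I$ is a dyadic interval such that
$$\sum_{v\in I\text{ visible}}|G_v|\ge\frac{\delta N}{16\ell}\quad\text{and some }v\ge\max I\text{ is visible}.$$
A candidate $v$ *wins* if at least $\delta N/32$ agents support no candidate $u\ge v$. An agent earns $1$ if it supports a winner, and $0$ otherwise.

If no index beyond $q$ is visible, then all candidates are at most $q+1$, and the rewards are determined by $\mathbf a$ and $c_0,\dots,c_{q+1}$. This is condition (i) of Lemma 3.

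**There are at most $M$ candidates.** By separation, any $k$ indices satisfy $\sum_v|G_v|\le N+3\ell\binom k2$. For $k\le\lceil2N/w\rceil\le17M/\delta$, the right side is below $2N$ by (7). So fewer than $\lceil2N/w\rceil$ indices are visible, and their supporter counts sum to at most $2N$. Each index lies in at most $\ell+1$ dyadic intervals. The number of candidates is thus at most $1+32\ell(\ell+1)/\delta\le M$.

**Some agent has value at most $1-\delta/32$.** At every joint action, at least $\delta N/32$ agents earn zero. This is clear if there is no winner. Otherwise it follows from the definition, applied to the smallest winner. Averaging over the agents proves the claim for any policy.

**A deviation earns at least $1-\delta/64$.** Fix a $\delta$-lossy policy that does not touch $c_L$, and any agent $i$. Let $\mathcal E$ be the set of agents other than $i$ who miss the seed. Consider the event
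$$|\mathcal E|\ge\delta N-w,\qquad\big||\mathcal E\cap G_v|-\delta\rho_v\big|\le w\quad\text{for all }v.\tag{8}$$
Each count is a sum of independent indicators. Omitting agent $i$ changes its mean by at most $1\le w/2$. By Hoeffding's inequality and (7), event (8) fails with probability at most $(2L+3)e^{-w^2/(2N)}\le e^{-\ell}\le\delta/64$.

We now find a fixed index $v^\star$ that wins whenever (8) holds, whatever agent $i$ plays. For a set $Q$ of indices, write $\rho(Q)=\sum_{v\in Q}\rho_v$.

*Case 1: every set $Q$ of at most $M$ indices has $\rho(Q)\le N/2$.* Under (8), at most $\delta N/2+Mw=5\delta N/8$ members of $\mathcal E$ support a candidate, while $|\mathcal E|\ge7\delta N/8$. Hence $v^\star=0$ wins.

*Case 2: some set of at most $M$ indices has total weight above $N/2$.* Let $Q$ consist of its members with $\rho_v\ge N/(4M)=2w/\delta$. Then $\rho(Q)\ge N/4$, and $L\notin Q$ because the policy does not touch $c_L$. Under (8), every $v\in Q$ has $|G_v|\ge\delta\rho_v/2\ge w$ and is visible.

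Split $\{0,\dots,\max Q\}$ into at most $\ell$ dyadic intervals. Those with $\rho(Q\cap I)<N/(8\ell)$ carry total weight below $N/8$. Let $I$ be the rightmost of the other intervals. Put $v^\star=\max I+1$ and $Q'=\{v\in Q:v<v^\star\}$, so that $\rho(Q')\ge N/8$.

Under (8), the visible indices of $I$ have supporter counts summing to at least $\delta N/(16\ell)$, and $\max Q\ge\max I$ is visible. So $v^\star$ is a candidate. By separation and (7), the number of agents who support a member of $Q'$ and no candidate $u\ge v^\star$ is at least
$$\sum_{v\in Q'}|G_v|-3\ell\binom M2-3\ell M^2\ge\frac{\delta N}{16}-5\ell M^2\ge\frac{\delta N}{32}.$$
Hence $v^\star$ wins.

In both cases, agent $i$ earns at least $1-\delta/64$ by always playing $c_{v^\star}(i)$. Some agent therefore gains at least $\delta/64>\delta/100$ by deviating. This proves condition (ii) of Lemma 3 with $\varepsilon=\delta/100$, and the learner needs at least $L/2=2^{\ell-1}$ episodes. ∎
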